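# Commutative maps for lift-and-project operators and the exact cost of nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong and Tunçel based a framework for lift-and-project lower bounds on linear maps that commute with the Lovász–Schrijver operators. They characterized commutativity for the matrix cones and asked for a characterization for the projected cones. We give one, for linear maps between the cones over two hypercubes, and then extend the theory to every Boolean map $F$. Let $\delta(F)$ be the least depth of a branching tree on each leaf of which $F$ is affine. We prove that the largest decrease in rank caused by adjoining the values of $F$ as new variables is exactly $\delta(F)$, for each of $N_0$, $N$ and $N_+$. The maximum is taken over relaxations of any dimension whose variables include the inputs of $F$, and it is attained with every final rank $t\ge 2\delta(F)+3$. If each component of $F$ depends on a bounded number of variables, then simulating even two iterations on the extended relaxation can take $\Omega(\delta(F))$ iterations on the original one.

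*MSC:* 90C10; 90C22; 90C27

*Keywords:* Lift-and-project; Semidefinite lifting; Commutative maps; Extended formulations; Integer programming

## 1. Introduction

A lower bound on the lift-and-project rank of a relaxation is usually proved by exhibiting a point that survives many iterations. Such points are hard to construct, so one wants to carry them from one instance to another. This paper determines which maps carry them, and how many iterations are lost on the way.

Lovász and Schrijver [12] observed that their operators commute with the automorphisms of the cube. Cook and Dash [6] used embeddings, duplications and flippings of coordinates to transfer rank bounds. Hong and Tunçel [10] made commutativity the basis of a general framework, and their main theorem characterizes the linear maps that commute with the matrix operators $M_0$, $M$ and $M_+$. They closed with two problems. The first is to characterize the maps that commute with the projected operator $N$, in the hope of finding some that do not commute with $N_+$. The second is to extend the framework to the methods of Sherali and Adams [13] and Lasserre [11].

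We first list all the commutative linear maps between the cones over two cubes (Theorem 3). The list is the same for all these operators and at every level. This solves the first problem, and shows that the framework can gain further universally valid maps only by giving up linearity.

Most reductions between combinatorial problems are indeed nonlinear: they introduce variables $y_j=F_j(x)$, where the $F_j$ are Boolean functions. We tie each $y_j$ to $x$ by the convex hull of the graph of $F_j$. We then ask how many additional iterations on a relaxation $P$ are needed to match $t$ iterations on the extended relaxation. Here $P$ is arbitrary and may have variables other than $x$. We call the worst-case answer the *lag* of $F$, so that commutativity corresponds to lag zero.

Our main result, Theorem 6, determines the lag of every Boolean map. The lag never exceeds the number $\delta(F)$ of adaptive branchings needed to make $F$ affine, and it equals $\delta(F)$ for all $t\ge2\delta(F)+3$. A single polytope attains this value for $N_0$, $N$ and $N_+$ simultaneously. Two further results cover every $t\ge2$. For products of variables along the edges of a graph, the lag is within one of the vertex cover number (Theorem 13). For maps whose components depend on boundedly many variables, it grows linearly with $\delta(F)$ (Theorem 14).

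Several earlier works are related. Bodur, Dash and Günlük [4,5] showed that cuts applied to an extended formulation can be stronger than the same cuts in the original space. Aprile, Conforti and Di Summa [1] studied sequential convexification of binary encodings of integer variables. Composition with particular gadgets is known to raise the rank of unsatisfiable formulas, by communication complexity arguments [3,9]. For the Sherali–Adams and Lasserre hierarchies, local reductions lose only a constant factor in the level; see, e.g., [14,15]. To our knowledge, the exact loss under an arbitrary map has not been determined before.

Section 2 fixes notation. Section 3 contains the classification, the statement of the main theorem and the tools for the lower bounds. Section 4 applies these tools to arbitrary maps, to graphs and to local maps.

## 2. The lift-and-project methods

Let $P\subseteq[0,1]^n$ be compact and convex, and let $P_I$ be the convex hull of its 0-1 points. For $p\in\mathbb R^n$ write $\hat p=(1,p)$, the new coordinate having index 0. Let $K$, $K_I$ and $Q_n$ be the cones generated by the vectors $\hat p$ with $p$ in $P$, $P_I$ and $[0,1]^n$, respectively. Affine functions of $p$ are identified with linear functions of $\hat p$. Let $e_i$ be the unit vectors and put $f_i=e_0-e_i$.

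For closed convex cones $K_1,K_2\subseteq Q_n$, the cone $M_0(K_1,K_2)$ consists of the matrices $Y$ such that

$$e_i^TYf_i=f_i^TYe_i=0\quad(1\le i\le n),\tag{1}$$

$$a^TYb\ge0\quad(a\in K_1^*,\ b\in K_2^*).\tag{2}$$

Condition (1) says that $Ye_0=Y^Te_0=\operatorname{diag}(Y)$. We impose both equations because both are needed for (3) below. The symmetric members of $M_0$ form $M$, and the positive semidefinite members of $M$ form $M_+$. The symbol $\sharp$ stands for any of the three cases. Put

$$N_\sharp(K_1,K_2)=\{Ye_0:Y\in M_\sharp(K_1,K_2)\},\qquad N_\sharp(K)=N_\sharp(K,Q_n).$$

For $N_\sharp(K)$, condition (2) reads $Ye_i,Yf_i\in K$ for all $i$. The iterates are denoted by $N^t_\sharp(K)$, and the corresponding subsets of the cube by $N_\sharp^t(P)$. The *rank* $r_\sharp(P)$ is the least $t$ with $N_\sharp^t(P)=P_I$.

A *face* always means a nonempty face of the cube, and $|\sigma|$ is the number of coordinates fixed on the face $\sigma$. The other coordinates are *free*. The operators are monotone, they satisfy $P_I\subseteq N_+(P)\subseteq N(P)\subseteq N_0(P)\subseteq P$, and the following identities are standard [6,8,12]:

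$$N_0(P)=\bigcap_{i=1}^n\operatorname{conv}\{p\in P:p_i\in\{0,1\}\},\tag{3}$$

$$N^t_\sharp(P)\cap\sigma=N^t_\sharp(P\cap\sigma).\tag{4}$$

For the other two hierarchies, let $\Lambda$ range over the linear functionals on the real functions of $x\in\{0,1\}^n$. The cone $\mathrm{SA}^t(K)$ consists of the vectors $\Lambda(\hat x)$ such that $\Lambda(q\hat x)\in K$ for every nonnegative function $q$ of at most $t$ variables. For $\mathrm{Las}^t(K)$ we require instead that $\Lambda(\phi^2\hat x)\in K$ when $\deg\phi\le t$, and that $\Lambda(\phi^2)\ge0$ when $\deg\phi\le t+1$. For $t\ge1$, both cones lie between $K_I$ and $N_0(K)$.

A *branching tree* is a binary tree of faces. Its root is the cube, and the two children of a node arise by fixing one free coordinate to 0 and to 1. We use the following known fact; compare [7, Section 6].

**Lemma 1.** *If $\mathcal L$ is the set of leaves of a branching tree of depth at most $c$, then for all $t\ge0$,*

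$$N_\sharp^{t+c}(P)\subseteq\operatorname{conv}\bigcup_{\sigma\in\mathcal L}N^t_\sharp(P\cap\sigma).$$

**Proof.** This is clear if the root is a leaf. If the root branches on coordinate $i$, then (3) and (4) place $N_\sharp^{t+c}(P)$ in the convex hull of the two sets $N_\sharp^{t+c-1}(P\cap\{p_i=\beta\})$, $\beta\in\{0,1\}$. Repeat the argument in the two subtrees. □

## 3. Lower-bound analysis

### 3.1. Linear commutative maps

Let $d,m\ge1$, and let $L:\mathbb R^{d+1}\to\mathbb R^{m+1}$ be linear with $LQ_d\subseteq Q_m$. This inclusion ensures that the operators are defined on the images of cones. We replace images by their closures when necessary.

**Definition 2** ([10]). The map $L$ is *$M_\sharp$-commutative* if $LM_\sharp(K_1,K_2)L^T\subseteq M_\sharp(LK_1,LK_2)$ for all closed convex cones $K_1,K_2\subseteq Q_d$. It is *$N_\sharp$-commutative* if $LN_\sharp(K_1,K_2)\subseteq N_\sharp(LK_1,LK_2)$ for all such cones.

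Call $L$ a *substitution* if its 0th row is $e_0$ and every other row is $0$, $e_0$, some $e_i$ or some $f_i$. As a map of cubes, it has components of the form $0$, $1$, $x_i$ or $1-x_i$. Substitutions are commutative by [10, Corollary 9]. The next theorem shows that, up to scaling, all other commutative maps have rank at most two.

**Theorem 3.** *Suppose that $LQ_d\subseteq Q_m$. Fix $\sharp$ and $t\ge1$, and let $\Gamma$ be any one of $N_\sharp^t$, $\mathrm{SA}^t$ and $\mathrm{Las}^t$. The following are equivalent.*

(a) *$L$ is $M_\sharp$-commutative.*

(b) *$L$ is $N_\sharp$-commutative.*

(c) *$L\Gamma(K)\subseteq\Gamma(LK)$ for every closed convex cone $K\subseteq Q_d$.*

(d) *$LK_I\subseteq N_0(LK)$ for every such $K$.*

(e) *$L$ has one of the following forms, where $p,q\in\{0,1\}^m$:*

1. *a positive multiple of a substitution;*
2. *$Lx=\alpha x_i\,\hat p+\beta(x_0-x_i)\,\hat q$, with $1\le i\le d$ and $\alpha,\beta>0$;*
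3. *$Lx=(\ell^Tx)\,\hat p$, with $\ell\in Q_d^*$.*

**Proof.** Assume one of (a)–(d). Take $x\in\{0,1\}^d$, let $K$ be the ray through $\hat x$, and put $w=L\hat x$. Note that $\hat x\hat x^T\in M_+(K,K)$. Under (a), the matrix $ww^T$ satisfies (1). Under (b), (c) or (d), we have $w\in N_0(LK)$, and (3) applies to the ray $LK$. In every case $w_j(w_0-w_j)=0$ for all $j$.

Let $\ell_0,\dots,\ell_m$ be the rows of $L$. The affine functions $\ell_j$ and $\ell_0-\ell_j$ are nonnegative on the cube, so each of their zero sets is empty or a face. These two sets cover the vertices. A proper face contains at most half of the vertices, so either one set is the whole cube or the two are opposite facets. Hence, for every $j\ge1$,

$$\ell_j\in\{0,\ell_0\}\quad\text{or}\quad\{\ell_j,\ell_0-\ell_j\}=\{\alpha e_i,\beta f_i\}\ \text{ for some $i$ and some }\alpha,\beta>0.\tag{5}$$

If the first alternative holds for all $j$, then $L$ has form 3. Otherwise $\ell_0=\alpha e_i+\beta f_i$. If $\alpha=\beta$, then $\ell_0=\alpha e_0$, all coefficients occurring in (5) equal $\alpha$, and $L$ has form 1. If $\alpha\ne\beta$, then $\ell_0$ determines $i$, $\alpha$ and $\beta$, and $L$ has form 2.

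Now assume (e). Then (5) holds, so $LYL^T$ inherits (1) from $Y$. It inherits (2) because $L^T(LK_j)^*\subseteq K_j^*$, and it also inherits symmetry and semidefiniteness. This proves (a). Since (c) implies (d), it remains to prove (b) and (c).

For form 1 we may assume that $L$ is a substitution. Then $LYL^Te_0=LYe_0$, which gives (b). Hence $LN_\sharp(K)\subseteq N_\sharp(LK,LQ_d)\subseteq N_\sharp(LK)$, and iteration gives (c) for $N^t_\sharp$. For the other two hierarchies put $\tilde\Lambda(\phi)=\Lambda(\phi\circ L)$. Composition with $L$ increases neither the degree nor the number of variables of a function, and $\tilde\Lambda(q\hat y)=L\Lambda((q\circ L)\hat x)$. This gives (c).

For forms 2 and 3, both (b) and (c) follow from the inclusion

$$LN_0(K_1,K_2)\subseteq(LK_1\cap LK_2)_I.$$

To prove it, let $x=Ye_0$ with $Y\in M_0(K_1,K_2)$. For form 3, it suffices to note that $x=Ye_0=Y^Te_0\in K_1\cap K_2$. For form 2, condition (1) gives

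$$LYe_i=LY^Te_i=\alpha x_i\hat p,\qquad LYf_i=LY^Tf_i=\beta(x_0-x_i)\hat q.$$

By (2) both vectors belong to $LK_1\cap LK_2$, and their sum is $Lx$. □

**Remark 4.** In particular, every $N_0$- or $N$-commutative map is $N_+$-commutative. The theorem also corrects [10, Theorem 11], which asserts that $N_\sharp$-commutativity is preserved by convex combinations. For $d=1$, the average of the identity and the flip sends $[0,1]$ to $\{1/2\}$, and $N_0(\{1/2\})=\emptyset$.

### 3.2. Nonlinear maps and their lag

Let $F=(F_1,\dots,F_m):\{0,1\}^d\to\{0,1\}^m$ be arbitrary, and put

$$R_j=\operatorname{conv}\{(x,F_j(x)):x\in\{0,1\}^d\}.$$

For $n\ge d$, let $x$ denote the first $d$ coordinates of $p\in[0,1]^n$. The *extension* of $P\subseteq[0,1]^n$ by $F$ is

$$P^F=\{(p,y)\in P\times[0,1]^m:(x,y_j)\in R_j\text{ for all }j\}.$$

When $F_j$ is a product of two variables, $R_j$ is given by the usual McCormick inequalities. Write $\pi(p,y)=p$. Then $\pi P^F=P$ and $\pi (P^F)_I=P_I$.

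**Definition 5.** The *lag* $\lambda_\sharp(F,t)$ is the least integer $c\ge0$ such that

$$N_\sharp^{t+c}(P)\subseteq\pi N_\sharp^t(P^F)$$

for every $n\ge d$ and every compact convex $P\subseteq[0,1]^n$.

The lag is the loss incurred in transferring a lower bound. Suppose that a substitution $L$ maps $P^F$ into another relaxation $\tilde P$, and let $c=\lambda_\sharp(F,t)$. Then every point of $N_\sharp^{t+c}(P)$ extends to a point of $P^F$ whose image under $L$ lies in $N_\sharp^t(\tilde P)$. When $F$ is a substitution and $c=0$, this is the transfer principle of [10, Lemma 10].

We say that $F$ is *affine on* a face if it agrees with an affine map at the vertices of that face. An affine 0-1 valued function on the vertices of a cube is a constant, a variable or a complemented variable. So $F$ then agrees with a substitution on the face. Let $\delta(F)$ be the least depth of a branching tree on each leaf of which $F$ is affine.

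**Theorem 6.** *Let $F:\{0,1\}^d\to\{0,1\}^m$ be any map, and let $\delta=\delta(F)$.*

(a) *For all $t\ge0$ we have $\lambda_\sharp(F,t)\le\delta$. In particular, $r_\sharp(P)\le r_\sharp(P^F)+\delta$ for every $P$.*

(b) *For every $t\ge2\delta+3$ there is a polytope $P\subseteq[0,1]^n$, with half-integral vertices and $n=O(t(d+\log m))$, such that*

$$r_0(P)=r(P)=r_+(P)=t+\delta,\qquad r_0(P^F)=r(P^F)=r_+(P^F)=t.$$

*Consequently $\lambda_\sharp(F,t)=\delta(F)$ for all three operators and all $t\ge2\delta(F)+3$.*

**Proof of (a).** Take a tree that attains $\delta$. For each leaf $\sigma$, the map $p\mapsto(p,F(x))$ agrees on the vertices of $\sigma$ with a substitution $L_\sigma$. This substitution maps $P\cap\sigma$ into $P^F$, and we may take $\pi L_\sigma$ to be the identity. By Theorem 3, $N_\sharp^t(P\cap\sigma)\subseteq\pi N_\sharp^t(P^F)$. The right-hand side is convex, so Lemma 1 completes the proof. □

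Part (b) is proved in Section 4.1.

### 3.3. Unifying approach

Our lower bounds work modulo the linear span of a set of feasible 0-1 points. Fix $P$ and a set $S\subseteq P\cap\{0,1\}^n$. For a face $\sigma$ and $s\ge0$, define

$$V(\sigma)=\operatorname{span}\{\hat q:q\in S\cap\sigma\},\qquad C_s(\sigma)=N_+^s(K)+V(\sigma).$$

The convex cone $C_s(\sigma)$ contains $K_I$ and is invariant under translation by $V(\sigma)$. Suppose that an affine function $\phi$ vanishes on $S$ and is positive at some vector of $C_s(\sigma)$. Then $\phi\le0$ is not valid for $N_+^s(P)$.

Let $p\in\sigma\cap\{0,\frac12,1\}^n$. A *successor* $(p',\sigma')$ of $(p,\sigma)$ is obtained as follows. Choose a coordinate $i$ and a value $\beta\in\{0,1\}$ with $|p_i-\beta|\le\frac12$. Replace $p_i$ by $\beta$, and fix coordinate $i$ to $\beta$ in $\sigma$. The coordinate may already be fixed, in which case nothing changes.

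**Lemma 7.** *If $\hat p'\in C_s(\sigma')$ for every successor $(p',\sigma')$ of $(p,\sigma)$, then $\hat p\in C_{s+1}(\sigma)$.*

**Proof.** Obtain a random 0-1 point $\xi$ by rounding the fractional coordinates of $p$ independently and uniformly. For $\mu>0$ put

$$Y=\mathbb E\,[\hat\xi\hat\xi^T]+\mu\sum_{q\in S\cap\sigma}\hat q\hat q^T.$$

This matrix is positive semidefinite and satisfies (1). The vectors $Ye_i$ and $Yf_i$ are, for $\beta=1$ and $\beta=0$ respectively,

$$\Pr[\xi_i=\beta]\,\hat p'+\mu\sum_{q\in S\cap\sigma,\ q_i=\beta}\hat q,$$

where $p'$ is $p$ with $p_i$ replaced by $\beta$. If the probability is zero, this vector lies in $K_I$. Otherwise, by hypothesis, $\hat p'$ is a vector of $N_+^s(K)$ plus a linear combination of the $\hat q$ in the sum. So for large $\mu$ all the vectors $Ye_i$ and $Yf_i$ lie in $N_+^s(K)$. Then $Ye_0\in N_+^{s+1}(K)$, and $Ye_0-\hat p\in V(\sigma)$. □

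Adding the moment matrices of feasible points goes back at least to [10, Eq. (30)]. The closest statement to Lemma 7 is that of Au and Tunçel [2, Lemma 13], who perturb the moment matrix of a facet in the lower-comprehensive case. A related facet argument for $N_0$ appears in [7, Theorem 2]. What we need from Lemma 7 is that, between two applications, $\hat p$ may be exchanged for any vector congruent to it modulo $V(\sigma)$.

We also need integer quantities about which a few branchings reveal nothing. An *$(h,\kappa)$-counter* is an array of variables $w_{ri}$, where $0\le r<\kappa$ and $1\le i\le 2h+6$. Its *value* is the affine function

$$z=\sum_{r=0}^{\kappa-1}2^r\Big(\sum_i w_{ri}-h-3\Big).$$

**Lemma 8.** *Fix at most $h$ variables of an $(h,\kappa)$-counter, and let $\zeta$ be an integer with $|\zeta|<2^\kappa$. Then some 0-1 assignment of the free variables has value $\zeta$. Every affine function of the free variables that is constant on all such assignments is an affine function of $z$.*

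**Proof.** Write $\zeta=\sum_r2^r\zeta_r$ with $\zeta_r\in\{-1,0,1\}$. Complete row $r$ so that it has $h+3+\zeta_r$ ones. Each row then has at least two free ones and at least two free zeros.

Permuting the free entries of row $r$ preserves $z$, so they all have the same coefficient $c_r$ in the given function. Raising two entries of row $r$ and lowering one entry of row $r+1$ also preserves $z$. Hence $c_{r+1}=2c_r$. □

## 4. Implementations of the unifying approach

### 4.1. Arbitrary maps

We prove Theorem 6(b). The polytope has two counters, which should equal $g(x)$ and $-g(x)$ for a linear combination $g$ of the $F_j$. In $P^F$, each counter can be compared with $y$ separately. In $P$, an error in one counter can be exchanged for an error in the other for as long as $F$ is not affine.

*The polytope.* On a face of $[0,1]^d$ where $F$ is not affine, the vectors $\gamma$ for which $\gamma^TF$ is affine form a proper subspace of $\mathbb R^m$. Such a subspace contains at most a fraction $1/(3^d+1)$ of the grid $\{0,\dots,3^d\}^m$, and there are $3^d$ faces. So we can choose $\gamma$ in the grid such that

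$$g=\gamma^TF$$

is affine on exactly the same faces as $F$. Put $h=t+\delta-1$, and let $\kappa$ be the least integer with $2^\kappa>m3^d+1$. The variables are:

- the vector $x$, of length $d$;
- two vectors $u^1,u^2$, each of length $\delta+3$;
- a vector $v$, of length $t-\delta-3\ge\delta$;
- two $(h,\kappa)$-counters, with values $z_1$ and $z_2$.

Their number is $O(t(d+\log m))$. For $k\in\{1,2\}$, let $J_k$ be the set of the $t$ coordinates of $u^k$ and $v$. Define three sets of 0-1 points by the following table, in which $x$ and $v$ are unrestricted and parity refers to the number of ones.

| | $u^1$ | $u^2$ | $z_1$ | $z_2$ |
|---|---|---|---|---|
| $S$ | even | even | $g(x)$ | $-g(x)$ |
| $B_1$ | odd | even | $g(x)+1$ | $-g(x)$ |
| $B_2$ | even | odd | $g(x)$ | $-g(x)+1$ |

Let $H_k$ be the set of midpoints $(p+q)/2$ with $p\in B_k$ and $q\in B_k\cup S$ such that, outside the counters, $p$ and $q$ differ in exactly one coordinate, and this coordinate belongs to $J_k$. Put

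$$P=\operatorname{conv}(S\cup H_1\cup H_2).$$

Every point of $H_k$ has a fractional coordinate in $J_k$, so $P_I=\operatorname{conv}S$. All the generators have integral $x$. The function $z_1+z_2$ is zero on $S$ and positive on $H_1\cup H_2$.

**Lemma 9.** $r_0(P^F)\le t$.

**Proof.** For a set $X$ of generators, write $\tilde X=\{(p,F(x)):p\in X\}$. Consider the following tree. First branch on all of $u^1$. If $u^1$ is odd, branch on all of $v$. If it is even, follow a tree that attains $\delta(F)$. The depth is at most $t$.

The intersection of $P$ with a leaf is the convex hull of the generators in that leaf. A leaf of the first kind contains no generator: the points of $S\cup H_2$ have even $u^1$, and those of $H_1$ are fractional in $J_1$. A leaf of the second kind contains no point of $H_1$, because $u^1$ is odd or fractional on $H_1$. Over such a leaf, $y$ is an affine function of $x$ on $P^F$. Lemma 1 therefore gives

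$$N_0^t(P^F)\subseteq\operatorname{conv}(\tilde S\cup\tilde H_2).\tag{6}$$

In particular, $z_1=\gamma^Ty$ on $N_0^t(P^F)$. The same argument with $u^2$ gives $z_2=-\gamma^Ty$. Thus $z_1+z_2=0$ on $N_0^t(P^F)$, and (6) shows that this set lies in $\operatorname{conv}\tilde S=(P^F)_I$. □

We turn to the lower bound. A *$k$-point* of a face $\sigma$ is obtained from a point of $B_k\cap\sigma$ by replacing the free coordinates of $v$ by $\frac12$. It has $z_1+z_2=1$. If $p$ is a $k$-point of $\sigma$ and $(p',\sigma')$ is a successor, then $p'$ is a $k$-point of $\sigma'$.

**Lemma 10.** *Suppose that $|\sigma|+s\le h$ and that more than $s$ coordinates of $J_k$ are free in $\sigma$. Then $\hat p\in C_s(\sigma)$ for every $k$-point $p$ of $\sigma$. The second hypothesis follows from the first if $\sigma$ fixes at least $\delta$ coordinates outside $J_k$.*

**Proof.** By Lemma 7 and induction, it suffices to treat $s=0$. If a coordinate of $v$ is free, then $p$ is an average of points of $H_k$, so $\hat p\in K$.

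Otherwise $p\in B_k$ and a coordinate of $u^k$ is free. Flip it, and use Lemma 8 to reset the counter $z_k$ within $\sigma$. This gives $q\in S\cap\sigma$ with $(p+q)/2\in H_k$. Hence $\hat p=(\hat p+\hat q)-\hat q\in C_0(\sigma)$.

For the last assertion, the number of free coordinates in $J_k$ is at least $t-(|\sigma|-\delta)\ge s+1$. □

**Lemma 11.** *Suppose that $|\sigma|\le h$, that $F$ is not affine on $\sigma$, and that each of $u^1,u^2$ has at least three free coordinates. If $p,p'\in\sigma$ have the same value of $z_1+z_2$, then $\hat p-\hat p'\in V(\sigma)$.*

**Proof.** Let $\phi$ be an affine function that vanishes on $S\cap\sigma$. It suffices to show that $\phi(p)=\phi(p')$. Write the restriction of $\phi$ to $\sigma$ in terms of the free variables.

By Lemma 8, every 0-1 vector $x$ compatible with $\sigma$ extends to a point of $S\cap\sigma$. For $j\ge3$, the vectors of either parity in $\{0,1\}^j$ affinely span $\mathbb R^j$. So, by varying $u^1$, $u^2$ and $v$ within $S\cap\sigma$, we see that their coefficients in $\phi$ vanish. By varying each counter and using Lemma 8, we obtain

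$$\phi=\psi(x)+c_1z_1+c_2z_2\quad\text{on }\sigma,$$

with $\psi$ affine. Then $\psi+(c_1-c_2)g$ vanishes at all the vertices of $\sigma$. Since $g$ is not affine there, $c_1=c_2$ and $\psi=0$. □

**Proof of Theorem 6(b).** Let $F|\sigma$ be the restriction of $F$ to $\sigma$, and let $|\sigma|_x$ be the number of fixed coordinates of $x$. Call $\sigma$ *good* if it fixes at most $\delta$ coordinates of $u^1$ and

$$\delta(F|\sigma)\ge\delta-|\sigma|_x.$$

We prove by induction on $s$ that, if $\sigma$ is good and $|\sigma|+s\le h$, then $\hat p\in C_s(\sigma)$ for every 1-point $p$ of $\sigma$.

If $s=0$, then Lemma 10 applies, since $u^1$ has free coordinates. It also applies if $\sigma$ fixes at least $\delta$ coordinates outside $J_1$.

So assume that $s\ge1$ and that fewer than $\delta$ coordinates outside $J_1$ are fixed. Then $\delta(F|\sigma)\ge1$, and each of $u^1,u^2$ has at least three free coordinates. Hence $\sigma$ has 1-points and 2-points with any prescribed compatible 0-1 vector $x$. By Lemma 11, all these points are congruent modulo $V(\sigma)$. It is therefore enough to place one of them in $C_s(\sigma)$.

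*Case 1: exactly $\delta$ coordinates of $u^1$ are fixed.* These coordinates lie outside $J_2$, so Lemma 10 applies to any 2-point.

*Case 2: fewer than $\delta$ coordinates of $u^1$ are fixed.* For each free $x_i$, at least one of its two values decreases $\delta(F|\sigma)$ by at most one. Otherwise, branching first on $x_i$ would give a tree of depth less than $\delta(F|\sigma)$. Choose a 1-point $p$ that has such a value at every free $x_i$. In every successor $(p',\sigma')$, the face $\sigma'$ is then good and satisfies $|\sigma'|+s-1\le h$. The induction hypothesis and Lemma 7 give $\hat p\in C_s(\sigma)$.

This completes the induction. Taking the whole cube and $s=h$, we find that $z_1+z_2\le0$ is not valid for $N_+^{t+\delta-1}(P)$. Together with part (a) and Lemma 9, this yields

$$t+\delta\le r_+(P)\le r_\sharp(P)\le r_\sharp(P^F)+\delta\le r_0(P^F)+\delta\le t+\delta.$$

So equality holds throughout. Finally, $\pi N_\sharp^t(P^F)=P_I$ does not contain $N_\sharp^{t+\delta-1}(P)$, whence $\lambda_\sharp(F,t)\ge\delta$. □

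**Remark 12.** The value $\delta(F)$ does not depend on how $y$ is tied to $x$. Define $P^F$ instead by the condition $(x,y)\in R$, where $R\subseteq[0,1]^{d+m}$ is any compact convex set whose fibre over each 0-1 vector $x$ is $\{F(x)\}$. Part (a) is unchanged, because $R$ contains the convex hull of the graph of $F$. Part (b) holds for $t\ge\delta+d+3$: in Lemma 9, branch on all of $x$ when $u^k$ is even.

### 4.2. Products along the edges of a graph

Theorem 6(b) requires $t$ to be large compared with $\delta(F)$. For functions of two variables, all but at most one unit of the lag is already present at $t=2$.

**Theorem 13.** *Let $G$ be a simple graph on $\{1,\dots,d\}$ with edges $\{a(j),b(j)\}$, $1\le j\le m$, and vertex cover number $\tau\ge1$. Let each $F_j$ be a nonaffine Boolean function of $x_{a(j)}$ and $x_{b(j)}$. For every $t\ge2$ there is a polytope $P$ with*

$$N_+^{t+\tau-2}(P)\not\subseteq\pi N_0^t(P^F).\tag{7}$$

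*Hence $\tau-1\le\lambda_\sharp(F,t)\le\tau$ for all $t\ge2$.*

**Proof.** The map $F$ is affine on a face exactly when the fixed variables form a vertex cover. So $\delta(F)=\tau$, and only (7) needs proof.

*The polytope.* Put $h=t+\tau-2$ and choose $\kappa$ with $2^\kappa>m+1$. The variables are $x$, a vector $u$ of length $m$, a vector $v$ of length $t-2$, and $(h,\kappa)$-counters with values $z_j$ and $z^\beta_{jl}$. Here $j,l\in\{1,\dots,m\}$, $l\ne j$ and $\beta\in\{0,1\}$. At a 0-1 point put $\eta_l=x_{a(l)}x_{b(l)}$ and

$$\varepsilon_{jl}=\eta_l-z_{jl}^{u_j}\quad(l\ne j),\qquad \varepsilon_{jj}=z_j+\sum_{l\ne j}z_{jl}^{u_j}-(m-1)\eta_j.$$

The sum of all $m^2$ quantities $\varepsilon_{jl}$ is $\sum_jz_j$.

For all $j$ and $l$, including $l=j$, let $J_{jl}$ consist of the $t$ coordinates $u_j$, $x_{a(l)}$ and $v$. For a face $\rho$ that fixes exactly $J_{jl}$, substitute the fixed values of $u_j$ and $x_{a(l)}$ into $\varepsilon_{jl}$. This gives an affine function $\varepsilon_{jl}^\rho$. Let $W$ bound the absolute values of all these functions on the cube. Define $P$ within the cube by the linear inequalities

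$$\varepsilon_{jl}^\rho(p)\le2W\operatorname{dist}_1(p,\rho)\quad\text{for all }j,l,\rho,\tag{8}$$

where $\operatorname{dist}_1$ is the $\ell_1$-distance. A 0-1 point satisfies the inequalities with index $(j,l)$ if and only if $\varepsilon_{jl}\le0$. A point with a coordinate $\frac12$ in $J_{jl}$ always satisfies them. Let $S$ be the set of 0-1 points at which all the $\varepsilon_{jl}$ vanish.

*The extension.* We have $F_l=c_l\eta_l+(\text{an affine function})$ with $c_l\ne0$. So there is an affine function $\tilde\eta_l(x,y_l)$ that equals $x_{a(l)}x_{b(l)}$ at all points of $P^F$ with $x_{a(l)}\in\{0,1\}$.

Let $\sigma$ be a face that fixes exactly $u_j$ and $v$. Replacing $\eta_l$ by $\tilde\eta_l$ turns $\varepsilon_{jl}$ into an affine function on $\sigma$. By (8) and (3), this function is nonpositive on $N_0(P^F\cap\sigma)$. Summation over $l$ gives

$$z_j+\sum_{l\ne j}\tilde\eta_l-(m-1)\tilde\eta_j\le0.$$

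This inequality does not depend on $\sigma$, so by Lemma 1 it is valid for $N_0^t(P^F)$. Summation over $j$ shows that $\sum_jz_j\le0$ is valid for $N_0^t(P^F)$. It remains to show that it is not valid for $N_+^h(P)$.

*Exchange rules.* Let $|\sigma|\le h$. Call a point of $S$ *standard* if all the counters $z_{jl}^{1-u_j}$ have value zero. By Lemma 8, every 0-1 assignment of $x,u,v$ compatible with $\sigma$ extends to a standard point in $\sigma$. By the same lemma, $V(\sigma)$ contains every vector that is supported on the free variables of a counter and does not change its value.

Let $E_j$ and $E_{jl}^\beta$ be vectors supported on the free variables of the counters $z_j$ and $z_{jl}^\beta$, respectively, that raise the value by one. They are well defined modulo $V(\sigma)$. Put $D_{jl}^\beta=E_j-E_{jl}^\beta$. Below, $\beta$ always denotes a value of $u_j$ compatible with $\sigma$.

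(A) *If $u_j$ is free, then $D_{jl}^\beta\equiv E_j$ modulo $V(\sigma)$.* Indeed, at a standard point with $u_j=1-\beta$, we can raise $z_{jl}^\beta$ by one without leaving $S\cap\sigma$.

(B) *We have $-D_{jl}^\beta\in C_s(\sigma)$ for all $s$.* Indeed, take a standard point with $u_j=\beta$, lower $z_j$ by one and raise $z_{jl}^\beta$ by one. The result has $\varepsilon_{jl}=-1$ and all other $\varepsilon$'s zero, so it is a 0-1 point of $P$.

(C) *If both ends of edge $l$ are free, then for every compatible $u$,*

$$(m-1)E_l\equiv\sum_{j\ne l}D_{jl}^{u_j}\pmod{V(\sigma)}.$$

Indeed, take four standard points whose $x,u,v$ agree except at the two ends of $l$. Their mixed second difference vanishes outside the counters, including in coordinate 0. Since $G$ is simple, the second difference of $\eta_j$ is 1 for $j=l$ and 0 otherwise. So the second difference of $z_l$ is $m-1$, and for $j\ne l$ those of $z_j$ and $z_{jl}^{u_j}$ are $-1$ and $1$. For all other counters it is zero.

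Call edge $l$ *alive* in $\sigma$ if $u_l$ and both its ends are free. Rules (A)–(C) have the following consequence.

(D) *If $l$ is alive and $E_l\in C_s(\sigma)$, then $D_{jl}^\beta\in C_s(\sigma)$ for all $j\ne l$, and $E_j\in C_s(\sigma)$ whenever $u_j$ is free.*

*The induction.* Let $\tau(\sigma)$ be the vertex cover number of the graph of alive edges, and let $\nu(\sigma)$ be the number of free coordinates of $v$. We claim that if

$$|\sigma|+s\le h,\qquad \tau(\sigma)\ge1,\qquad s\le\tau(\sigma)+\nu(\sigma),\tag{9}$$

then $E_j\in C_s(\sigma)$ whenever $u_j$ is free. We use induction on $s$. By (D), it suffices to treat one alive edge $j$.

*Case 1: $s\le\nu(\sigma)+1$.* Let $j$ be alive. Obtain a 0-1 point $p\in\sigma$ from a standard point by raising $z_j$ by one. Then $\hat p\equiv E_j$, and $\varepsilon_{jj}$ is the only nonzero $\varepsilon$ at $p$. More than $s$ coordinates of $J_{jj}$ are free. By $s$ applications of Lemma 7, it suffices to show that $\hat p\in C_0(\sigma')$ for every face $\sigma'\ni p$ with $|\sigma'|\le h$ that leaves a coordinate of $J_{jj}$ free.

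Take a standard point $q\in\sigma'$ that differs from $p$ in this coordinate. The midpoint $(p+q)/2$ satisfies the inequalities (8) with index $(j,j)$, because it has a coordinate $\frac12$ in $J_{jj}$. It satisfies the other inequalities because both $p$ and $q$ do. Hence $\hat p=(\hat p+\hat q)-\hat q\in C_0(\sigma')$.

*Case 2: $s\ge\nu(\sigma)+2$.* Then $\tau(\sigma)\ge2$, so there are two alive edges $j\ne l$. Obtain a 0-1 point $p\in\sigma$ from a standard point with $u_j=\beta$ by raising $z_j$ by one and lowering $z_{jl}^\beta$ by one.

Let $(p,\sigma')$ be a successor. Fixing one coordinate decreases $\tau(\sigma)+\nu(\sigma)$ by at most one, so (9) holds for $\sigma'$ and $s-1$. Moreover, $\sigma'$ contains a standard point with the same $x,u,v$ as $p$. Thus $\hat p\equiv D_{jl}^\beta$ modulo $V(\sigma')$, where $D_{jl}^\beta$ now refers to $\sigma'$.

If $u_j$ is free in $\sigma'$, then $\hat p\in C_{s-1}(\sigma')$ by (A) and the induction hypothesis. Otherwise $u_j$ is the coordinate just fixed, so $l$ is still alive. Then $E_l\in C_{s-1}(\sigma')$ by the induction hypothesis, and $\hat p\in C_{s-1}(\sigma')$ by (D). Lemma 7 now gives $\hat p\in C_s(\sigma)$, and (A) gives $E_j\in C_s(\sigma)$.

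This proves the claim. For the whole cube and $s=h$, it gives $E_1\in C_h([0,1]^n)$. The function $\sum_jz_j$ vanishes on $S$ and is positive at $E_1$. Hence (7) holds. □

### 4.3. Local maps

Call $F$ *$k$-local* if each component $F_j$ depends only on a set $X_j$ of at most $k$ variables.

**Theorem 14.** *If $F$ is $k$-local with $k\ge2$, then for every $t\ge2$,*

$$\frac{\delta(F)}{k(k-1)}-1\le\lambda_\sharp(F,t)\le\delta(F).$$

**Proof.** Only the lower bound needs proof, and we may assume that $\delta(F)\ge1$. Build a tree greedily: while some $F_j$ is not affine on the current face, branch on all the free variables of $X_j$. Some branch has length at least $\delta(F)$. It processes $r\ge\delta(F)/k$ components, say $F_1,\dots,F_r$ in this order.

Let $A_i\subseteq X_i$ be the set of variables fixed while $F_i$ is processed. These sets are disjoint, $|A_i|\ge2$, and $X_i\setminus A_i\subseteq A_1\cup\dots\cup A_{i-1}$. Join $i$ to $i'<i$ when $X_i$ meets $A_{i'}$. Each $i$ has at most $k-2$ earlier neighbours, so the resulting graph is $(k-1)$-colourable. It therefore has an independent set $I$ with $|I|\ge\delta(F)/(k(k-1))$.

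Fix all variables outside $\bigcup_{i\in I}A_i$, using the values on the branch where these are specified. For $i\in I$, the component $F_i$ becomes a nonaffine function of $A_i$ alone. A nonaffine function on a cube has a nonzero mixed second difference. So we can fix all but two variables of each such $A_i$ and keep $F_i$ nonaffine.

On the resulting face, $(F_i)_{i\in I}$ satisfies the hypothesis of Theorem 13 for a matching with $|I|$ edges. Embed the polytope of that theorem by giving the other coordinates of $x$ their fixed values. The embedding is a substitution, so $\sum_jz_j\le0$ is still violated after $t+|I|-2$ iterations of $N_+$.

On this face, each $R_i$ restricts to the convex hull of the graph of the restricted function. Hence the derivation of $\sum_jz_j\le0$ for $N_0^t(P^F)$ is unchanged, and $\lambda_\sharp(F,t)\ge|I|-1$. □

**Corollary 15.** *Fix $k,t\ge2$, and let $\mathcal F$ be a family of $k$-local maps. There is an $s$ such that $N_\sharp^s(P)\subseteq\pi N_\sharp^t(P^F)$ for all $F\in\mathcal F$ and all $P$ if and only if $\delta$ is bounded on $\mathcal F$.*

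**Remark 16.** The other two hierarchies behave differently. For $k$-local $F$, the standard reduction argument (compare [14,15]) gives

$$\mathrm{SA}^{k(t+1)}(P)\subseteq\pi\,\mathrm{SA}^t(P^F),\qquad \mathrm{Las}^{k(t+1)}(P)\subseteq\pi\,\mathrm{Las}^t(P^F).$$

One puts $\tilde\Lambda(\phi)=\Lambda(\phi(p,F(x)))$. This multiplies degrees and numbers of variables by at most $k$, and it turns each inequality defining $R_j$ into a nonnegative function of at most $k$ variables. Thus all five methods have the same commutative linear maps, but they differ already on 2-local maps.

## 5. Conclusion

Apart from scaling and maps of rank at most two, the commutative linear maps are the substitutions. An arbitrary Boolean map transfers lower bounds with an additive loss of $\delta(F)$ iterations, and for no map can this loss be reduced uniformly in $t$ and $P$. Two questions remain.

- For general $F$ we have not determined the exact lag when $t<2\delta(F)+3$. Theorems 13 and 14 do not cover $t=1$, and they say little about components that depend on many variables.
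- Our extremal polytopes have variables that $F$ does not read. It would be interesting to find the worst case without such variables, or within a fixed class such as the fractional stable set polytopes, where the three operators may have different lags.
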